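# Exact Drawdown Law of an Infinitely Deep Reservoir Fed by Clustered Jumps

Claude

*Autonomous unpublished manuscript*

**(Short title: Reservoir Drawdown under CBI Inflow)**

**Abstract**

We determine how much storage is needed to deliver a constant flow from a reservoir whose inflow is a subcritical continuous-state branching process with immigration (CBI process) with finite mean. For a demand strictly between the minimum and the mean inflow, the stationary drawdown of an infinitely deep reservoir is a countable mixture of exponential laws, apart from its mass at zero. All rates and weights are explicit, for arbitrary jump measures. A similar formula gives the time-dependent law, Laplace transformed in time, when the reservoir starts full with an inflow at least equal to the demand. For a finite reservoir, we bound the least long-run shortfall over all release policies from both sides, within a constant factor at large capacity. We also show that the tempered stable inflow proposed by Yoshioka has an unclustered counterpart with the same stationary law and autocorrelation. In the limit of high reliability, this counterpart needs more storage, by exactly the ratio of mean inflow to demand.

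## 1. Introduction

### 1.1 Study background

A reservoir stores floods so that a minimum flow can be maintained through dry periods. Floods tend to arrive in clusters, and Yoshioka [1] proposed to describe this by a CBI inflow with tempered stable jumps. He formulated a control problem in which releases below an environmental flow are penalized. Without that penalty and without constraints, the problem was solved exactly. With a hard constraint on the water volume, it was treated numerically and sub-optimally.

We ask a question that comes before the choice of a control. **How large must the reservoir be for the environmental flow to be deliverable at all, and does clustering change the answer?** This is a question about the law of the largest accumulated deficit of the inflow below the demand.

### 1.2 Mathematical background

When the cumulative inflow is a subordinator, the stationary deficit is exponential [2, Chapter VII]. A geometric analogue holds for integer-valued Markovian inflows with unit release [3], where only one inflow state lowers the reservoir. In general, one needs a Wiener–Hopf factorization of the inflow generator, which is rarely explicit [4].

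The classical explicit solutions concern rates that cannot jump across the demand. They include birth–death rates [5–7] and the Gaussian Ornstein–Uhlenbeck (OU) rate [8, 9]. Mixtures of exponentials are known to arise for diffusions [10]. The recent persistence theory of Berger, Béthencourt and Tardif [11] also assumes that the rate cannot change sign without touching zero. Integrated stable processes have been treated through their self-similarity [12].

For CBI processes, Duhalde, Foucart and Ma [13] found the joint law of a downward passage time and the integral up to that time. A drawdown, however, can last through many floods, each of which may jump across the demand. To our knowledge, its law has not been obtained for general CBI inflows, or even for OU inflows driven by a general subordinator.

### 1.3 Objectives and contributions

Our main result, **Proposition 1**, gives this law for every subcritical CBI inflow with finite mean. It covers the stationary state, and also the transient from a full reservoir whose initial inflow is at least the demand. The weights in the resulting series are all positive, although the inflow is in general not reversible. **Proposition 2** derives design bounds and quantifies the effect of clustering. **Proposition 3** bounds the least shortfall under a hard volume constraint.

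The proof passes through a lattice branching process of the kind used to approximate Lévy trees [14]. We borrow the martingale approach to fluid models from [4], and the idea of finding spectral coefficients by polynomial interpolation from Anick, Mitra and Sondhi [6]. Two observations make these tools work here. First, on the deficit side, interpolation needs only that *downward* steps have size one, so floods may be arbitrary. Second, each coefficient can be rewritten as the exponential of an integral that converges as the lattice is refined.

### 1.4 Structure of this paper

**Section 2** sets up the model, and **Section 3** states the results. **Section 4** evaluates them at the site studied in [1], and **Section 5** concludes. **Appendix A** solves the lattice model. **Appendix B** proves the propositions.

## 2. System dynamics and drawdown

### 2.1 Target dynamics

The inflow $Q$ is a CBI process with branching and immigration mechanisms

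$$\Psi(u)=\beta u+\frac{\sigma^2}{2}u^2+\int_0^\infty(e^{-uz}-1+uz)\,\nu(\mathrm dz),\qquad \Phi(u)=\gamma u+\int_0^\infty(1-e^{-uz})\,\mu(\mathrm dz).\tag{1}$$

Throughout, $\beta>0$, $\sigma,\gamma\ge0$, $\int\min(z,z^2)\,\nu(\mathrm dz)<\infty$, $\int z\,\mu(\mathrm dz)<\infty$ and $\Phi\not\equiv0$. The transition law is given by [15]

$$\mathbb E_x[e^{-uQ_t}]=\exp\Big(-xv_t(u)-\int_0^t\Phi(v_s(u))\,\mathrm ds\Big),\qquad \partial_tv_t=-\Psi(v_t),\quad v_0(u)=u.\tag{2}$$

Letting $t\to\infty$ gives a unique stationary law, so the stationary process is ergodic. The transform, the mean and the lower endpoint of this law are

$$\mathbb E[e^{-uQ_0}]=\exp\Big(-\int_0^u\frac{\Phi}{\Psi}\,\mathrm dv\Big),\qquad m=\frac{\Phi'(0)}{\beta},\qquad \underline Q=\lim_{u\to\infty}\frac{\Phi(u)}{\Psi(u)}.\tag{3}$$

If the variance is finite and positive, the autocorrelation is $e^{-\beta|t|}$.

The inflow of [1] is the case

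$$\Psi(u)=\rho u-\frac{\rho M_1b}{\alpha}\Big[\Big(1+\frac ub\Big)^\alpha-1\Big],\qquad\Phi(u)=\rho\underline Q\,u,\tag{4}$$

with $\rho,b,\underline Q>0$ and $\alpha,M_1\in(0,1)$. Here $\beta=\rho(1-M_1)$. The case $\Psi(u)=\beta u$ is a subordinator-driven OU process, whose jumps are not clustered.

### 2.2 Drawdown

Let $\bar V$ be the full volume and $c>\underline Q$ the demand. The volume satisfies $\mathrm dV_t=(Q_t-q_t)\,\mathrm dt$, where $q$ is the total release, including spill. Starting from a full reservoir, define the drawdown

$$D_t=\max_{0\le s\le t}\int_s^t(c-Q_r)\,\mathrm dr.\tag{5}$$

Every policy with $q\ge c$ and $V\le\bar V$ satisfies $\bar V-V_t\ge D_t$. Equality holds if one releases $c$ and spills only when the reservoir is full. Thus $D_t$ is the least depletion compatible with the demand. No lower bound on $V$ is imposed until **Section 3.3**.

We treat two cases together, using a parameter $\delta$ and a pair $(Q_*,D_*)$.

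- **Stationary case.** Here $\delta=0$, $\underline Q<c<m$, and $Q$ is stationary on $\mathbb R$. The maximum in (5) is taken over all $s\le t$, and is finite by ergodicity. We set $(Q_*,D_*)=(Q_0,D_0)$.
- **Transient case.** Here $\delta>0$ and $Q_0=x\ge c>\underline Q$, with no condition on $c-m$. We set $(Q_*,D_*)=(Q_T,D_T)$, where $T$ is an independent exponential time of rate $\delta$.

### 2.3 Characteristic roots

Put $\chi=(\Phi+\delta)/\Psi$ and

$$N(u)=\frac{c\Psi(u)-\Phi(u)-\delta}{\Psi'(u)}=\frac{c-\chi(u)}{\Psi'(u)/\Psi(u)}.\tag{6}$$

The function $\Psi(u)/u$ is positive, non-decreasing and concave, while $(\Phi(u)+\delta)/u$ is non-increasing. Hence the analytic function $\chi$ decreases strictly from $\chi(0+)>c$ to $\underline Q<c$. Also, $\Psi'/\Psi$ is non-increasing and at most $2/u$.

It follows that $N$ is negative up to a unique positive zero, after which it increases strictly to infinity. For $n=0,1,2,\dots$, we can therefore define

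$$N(u_n)=n\quad(u_n>0),\qquad\theta_n=\Psi(u_n),\qquad\kappa_n(v)=\#\{l\ge0:\ l\ne n,\ u_l<v\}.\tag{7}$$

Then $0<\theta_0<\theta_1<\cdots\to\infty$. Finally, let

$$h=\begin{cases}\exp\big(-\int_0^{u_0}\chi\big)&\text{(stationary case)},\\[4pt] \displaystyle\delta\int_0^\infty\exp\Big(-xv+\int_{u_0}^v\chi\Big)\frac{\mathrm dv}{\Psi(v)}&\text{(transient case)}.\end{cases}\tag{8}$$

The second integral is of the type used in [13]. It converges at zero because $\delta/\Psi\le\chi$, and at infinity because $x>\underline Q$.

## 3. Mathematical analysis

### 3.1 An exact solution

***Proposition 1*** *In both cases of Section 2.2, for all $y\ge0$ and $0\le u<u_0$,*

$$\mathbb E\big[e^{-uQ_*};\,D_*>y\big]=\sum_{n=0}^\infty A_n(u)\,e^{-\theta_ny},\tag{9}$$

*where*

$$A_n(u)=h\exp\left(\int_u^{u_0}\frac{c\theta_n-\Phi-\delta}{\theta_n-\Psi}\,\mathrm dv+\int_{u_0}^\infty(\kappa_n-N)\frac{\theta_n\Psi'}{\Psi(\Psi-\theta_n)}\,\mathrm dv\right)>0.\tag{10}$$

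*In particular, in the stationary case, with $A_n=A_n(0)$,*

$$\boxed{\ \mathbb P(D_*>y)=\sum_{n=0}^\infty A_ne^{-\theta_ny},\qquad A_n=\exp\int_0^\infty(\kappa_n-N)\frac{\theta_n\Psi'}{\Psi(\Psi-\theta_n)}\,\mathrm dv.\ }\tag{11}$$

These integrals converge absolutely. Near $u_n$ we have $\kappa_n=n=N(u_n)$, so the singularity is removable. Beyond $u_n$ we have $|\kappa_n-N|\le1$, and the other factor is the derivative of $\log(1-\theta_n/\Psi)$. For $n=0$, the first integrand in (10) equals $(\Phi(u_0)-\Phi)/(\Psi(u_0)-\Psi)$, which lies in $[0,m]$.

***Remark 1*** Formula (9), together with (2) or (3), determines the joint law of inflow and drawdown. In the transient case, it also evaluates discounted costs. For example,

$$\mathbb E_x\int_0^\infty e^{-\delta t}D_t^2\,\mathrm dt=\frac2\delta\sum_{n\ge0}\frac{A_n(0)}{\theta_n^2}.$$

***Remark 2*** A deterministic recession provides a check. Take $\Psi(u)=\Phi(u)=u$ and $x=c=2$, so that $D_t=t-1+e^{-t}$. Then (7) and (10) give

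$$\theta_n=n+\delta,\qquad A_n(0)=\frac{\delta(n+\delta)^{n-1}e^{-n-\delta}}{n!}.$$

Directly, $\mathbb P(D_T>y)=w^\delta$, where $w\in(0,1]$ solves $we^{-w}=e^{-1-y}$. Formula (9) is precisely the Lagrange series of $w^\delta$.

### 3.2 Required storage and the effect of clustering

***Proposition 2*** *Consider the stationary case.*

*(i) For every $y\ge0$,*

$$A_0e^{-\theta_0y}\le\mathbb P(D_*>y)\le A_0e^{-\theta_0y}+(1-A_0)e^{-\theta_1y}\le e^{-\beta u_0y}.\tag{12}$$

*Here $u_0$ is the positive root of $\mathbb E[(Q_0-c)e^{-uQ_0}]=0$. The last bound therefore depends only on $c$, $\beta$ and the stationary law.*

*(ii) For the inflow (4), there is a subordinator-driven OU inflow with the same stationary law and autocorrelation. Let $y_\varepsilon$ and $\tilde y_\varepsilon$ be the drawdowns exceeded with probability $\varepsilon$ under (4) and under this OU inflow, respectively. Then $\tilde y_\varepsilon/y_\varepsilon\to m/c$ as $\varepsilon\downarrow0$.*

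*(iii) If the inflow has finite variance, then as $c\uparrow m$,*

$$\mathbb E[D_*]=\frac1{\theta_0}-L+o(1),\qquad L=\int_0^\infty\{N_m\}\frac{\Psi'}{\Psi^2}\,\mathrm dv,\tag{13}$$

*where $N_m=(m\Psi-\Phi)/\Psi'$ and $\{\cdot\}$ denotes the fractional part.*

The calibration in [1] uses stationary moments and the autocorrelation, so it cannot distinguish the two inflows in (ii). They nevertheless require different storage, and at high reliability the clustered inflow requires *less*. The constant $L$ is a counterpart of the Milne length of the Gaussian theory [9].

### 3.3 Constrained case

Let $Q$ be stationary and $V_0=\bar V$. A release $q\ge0$ is admissible if it is locally integrable, progressively measurable for the filtration of $Q$, and keeps $V_t$ in $[0,\bar V]$. The least long-run shortfall is

$$\ell^*=\inf_q\ \limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t(c-q_s)^+\,\mathrm ds.\tag{14}$$

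***Proposition 3*** *If $\underline Q<c<m$, then for every $\bar V>0$,*

$$e^{-u_0(c-\underline Q)}\,B\,e^{-\theta_0\bar V}\le\ell^*\le\frac{B}{e^{\theta_0\bar V}-1},\tag{15}$$

*where, in the notation of the stationary case,*

$$B=\Big(c-\frac{\Phi'(u_0)}{\Psi'(u_0)}\Big)\exp\left(\int_0^{u_0}(c-\chi)\,\mathrm dv-\int_{u_0}^\infty\{N\}\frac{\theta_0\Psi'}{\Psi(\Psi-\theta_0)}\,\mathrm dv\right)>0.\tag{16}$$

***Remark 3*** The lower bound persists under any further restriction on the release, such as the limit on its rate of change in [1]. The policy that gives the upper bound does not observe such a limit.

## 4. Application

For Obara Dam, the values in [1] are $\underline Q=0.5$ m³/s, $m=5.281$ m³/s, $\alpha=0.923$, $b=0.007$ s/m³, $\rho=0.295$ h⁻¹ and $\bar V=6\times10^7$ m³. We set $M_1=1-\underline Q/m$ and take $c=5$ m³/s, the environmental threshold used there.

**Table 1** lists approximate values obtained by root finding and coarse quadrature. They are illustrative, and no proof depends on them.

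**Table 1.** Constants of the stationary case.

| $u_0$ (s/m³) | $\theta_0\bar V$ | $\theta_1\bar V$ | $A_0$ | $B$ (m³/s) |
|---|---|---|---|---|
| $1.13\times10^{-3}$ | $0.555$ | $5\times10^2$ | $0.99$ | $0.24$ |

By (12), the first term of the series suffices at the scale of this reservoir. In the model, the drawdown needed to sustain 5 m³/s exceeds the capacity about 57% of the time. Reducing this to 5% would take about 5.4 times the capacity.

By (15), the least mean shortfall lies between about 0.14 and 0.32 m³/s, so no control can remove it. As the capacity grows, the ratio of the two bounds tends to $e^{u_0(c-\underline Q)}\approx1.005$.

## 5. Conclusion and Perspectives

For an infinitely deep reservoir with subcritical CBI inflow and constant demand, the drawdown has an explicit law. Its rates come from the points where $N$ is an integer, and its weights come from the difference between $N$ and a staircase function. The solution also bounds the best performance of a finite reservoir.

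We have not found the exact law for finite capacity, or the transient law from an inflow below the demand. The storage needed to keep the release *below* a flood limit also remains open. Our interpolation argument does not apply to it, because upward jumps skip levels.

## Appendix A: A lattice model

Fix $M\in\mathbb N$ and put $k=(M+\frac12)/c$. Let $f(z)=\Psi(k-kz)/k$ and $\varphi(z)=\Phi(k-kz)$. Define a matrix $\mathcal L$ on $\{0,1,2,\dots\}$ by

$$\sum_j\mathcal L_{ij}z^j=iz^{i-1}f(z)-z^i\varphi(z).\tag{17}$$

Since $\Psi''$ and $\Phi'$ are completely monotone, this is the rate matrix of an irreducible, non-explosive branching process with immigration $Z$. Downward steps have size one and rate $if(0)$, where $f(0)>0$. Moreover, $|\mathcal L_{ii}|=O(1+i)$.

The backward equation gives, for $0\le u\le k$,

$$\mathbb E_i\big[(1-u/k)^{Z_t}\big]=(1-v_t(u)/k)^i\exp\Big(-\int_0^t\Phi(v_s(u))\,\mathrm ds\Big).\tag{18}$$

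Thus $Z$ has a stationary law $\pi$ with mean $km$, and $\sum_j\pi_j(1-u/k)^j=\exp(-\int_0^u\Phi/\Psi)$.

Define $(Z_*,D_*^k)$ as in **Section 2.2**, with inflow $Z/k$. In the transient case, start from $i_0=\lceil kx\rceil>M$. The drawdown increases exactly in the states $0,\dots,M$.

For $0<v<k$, put

$$\Psi_k=\frac{\Psi}{1-v/k},\qquad N_k=\frac{c\Psi_k-\Phi-\delta}{(1-v/k)\Psi_k'}=\frac{c-(1-v/k)\chi}{(1-v/k)\Psi'/\Psi+1/k}.\tag{19}$$

As in **Section 2.3**, $N_k$ is negative up to a unique zero and then increases strictly, now to $ck=M+\frac12$. For $0\le n\le M$, define $u_{n,k}$, $\theta_{n,k}$ and $\kappa_{n,k}$ by (7), using $N_k$ and $\Psi_k$. We omit the second index in the rest of this appendix, and write $I(v)=\exp\int_{u_0}^v\chi$.

***Lemma A*** *For $y\ge0$ and $0\le u<u_0$,*

$$\mathbb E\big[(1-u/k)^{Z_*};D_*^k>y\big]=\sum_{n=0}^MA_{n,k}(u)e^{-\theta_ny},\tag{20}$$

*where*

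$$A_{n,k}(u)=h_k\exp\left(\int_u^{u_0}\frac{c\theta_n-\Phi-\delta}{(1-v/k)(\theta_n-\Psi_k)}\,\mathrm dv+\int_{u_0}^k(\kappa_n-N_k)\frac{\theta_n\Psi_k'}{\Psi_k(\Psi_k-\theta_n)}\,\mathrm dv\right).\tag{21}$$

*In the stationary and transient cases, respectively,*

$$h_k=\exp\Big(-\int_0^{u_0}\chi\Big),\qquad h_k=\delta\int_0^k(1-v/k)^{i_0}\frac{I(v)}{\Psi(v)}\,\mathrm dv.\tag{22}$$

***Proof of Lemma A***

*Step 1: polynomial solutions.* Consider the equations

$$(w\mathcal L)_j=\big(\delta-\theta(c-j/k)\big)w_j\quad(j\ge0),\qquad w_0=1.\tag{23}$$

The $j$th equation involves only $w_0,\dots,w_{j+1}$, and the coefficient of $w_{j+1}$ is $(j+1)f(0)>0$. So there is a unique solution $w_j=P_j(\theta)$, and $P_j$ is a polynomial of degree at most $j$. The formal series $W(z)=\sum_jw_jz^j$ satisfies

$$(f(z)-\theta z/k)\,W'(z)=(\varphi(z)+\delta-c\theta)\,W(z).\tag{24}$$

*Step 2: summability at $\theta=\theta_n$.* Let $\mathcal W$ be the Banach algebra of power series with absolutely summable coefficients. It contains $f$ and $\varphi$. Put $\zeta=1-u_n/k\in(0,1)$. For $F\in\mathcal W$,

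$$\frac{F(z)-F(\zeta)}{z-\zeta}=\sum_{i\ge0}z^i\sum_{l>i}F_l\zeta^{l-1-i}\in\mathcal W.$$

The function $f(z)-\theta z/k$ vanishes at $\zeta$, and its coefficients of order at least two are non-negative. Hence it equals $(\zeta-z)G(z)$, where $G=G_0-\sum_{i\ge1}G_iz^i$ with $G_i\ge0$ for $i\ge1$.

Since $G(1)=\theta/u_n>0$, we have $\sum_{i\ge1}G_i<G_0$. A Neumann series then gives $1/G\in\mathcal W$. Also,

$$G(\zeta)=\Psi'(u_n)+\theta/k=\zeta\,\Psi_k'(u_n).$$

Therefore $H=(\varphi+\delta-c\theta)/G$ belongs to $\mathcal W$, and $H(\zeta)=-N_k(u_n)=-n$. Solving (24) gives

$$W_n(z)=\Big(1-\frac z\zeta\Big)^n\exp\Big(-\int_0^z\frac{H(s)-H(\zeta)}{s-\zeta}\,\mathrm ds\Big).\tag{25}$$

In particular, $W_n'\in\mathcal W$, so $\sum_j(1+j)|w_j|<\infty$.

*Step 3: boundedness of $w/\pi$ at $\theta=\theta_n$.* Let $C=\max_{j\le M}|w_j|/\pi_j$ and $d_j=(w_j-C\pi_j)^+$. If $d_j=0$, then $(d\mathcal L)_j\ge0$. If $d_j>0$, then $j>M$ and $w_j>0$, so

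$$(d\mathcal L)_j\ge((w-C\pi)\mathcal L)_j=\big(\delta+\theta(j/k-c)\big)w_j>0.$$

By Step 2 and Fubini's theorem, $\sum_j(d\mathcal L)_j=0$. Hence $d=0$. The same argument applied to $-w$ gives $|w|\le C\pi$.

*Step 4: time reversal.* Let $\hat Z$ be the reversed chain, with rates $\hat{\mathcal L}_{ji}=\pi_i\mathcal L_{ij}/\pi_j$. Put

$$S_t=\int_0^t(c-\hat Z_s/k)\,\mathrm ds,\qquad\tau=\inf\{t:S_t>y\}.$$

On $\{\tau<\infty\}$ we have $S_\tau=y$ and, by right continuity, $\hat Z_\tau\le M$.

By (23), $e^{\theta_nS_t-\delta t}(w/\pi)(\hat Z_t)$ is a local martingale. By Step 3, it is bounded up to time $\tau$. On $\{\tau=\infty\}$ it tends to zero, because either $\delta>0$, or $c<m$ and $S_t\to-\infty$. Optional stopping gives, for every $j$,

$$\pi_j\,\hat{\mathbb E}_j\big[e^{-\delta\tau}(w/\pi)(\hat Z_\tau);\tau<\infty\big]=P_j(\theta_n)e^{-\theta_ny}.\tag{26}$$

Let $R_j=\mathbb P(Z_*=j)$. We claim that

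$$\mathbb P(Z_*=j,\ D_*^k>y)=\pi_j\,\hat{\mathbb E}_j\big[e^{-\delta\tau}(R/\pi)(\hat Z_\tau);\tau<\infty\big].\tag{27}$$

In the stationary case $R=\pi$, and (27) is the definition of $D_*^k$ read backward in time. In the transient case, reversal on $[0,t]$ gives

$$\mathbb P_{i_0}(Z_t=j,\ D_t^k>y)=\frac{\pi_j}{\pi_{i_0}}\,\hat{\mathbb P}_j(\hat Z_t=i_0,\ \tau<t).$$

Integrate against $\delta e^{-\delta t}\mathrm dt$ and apply the strong Markov property at $\tau$. Since $\int_0^\infty\delta e^{-\delta t}\hat{\mathbb P}_l(\hat Z_t=i_0)\,\mathrm dt=\pi_{i_0}R_l/\pi_l$, we obtain (27).

*Step 5: interpolation.* In both cases, $(R\mathcal L)_j=\delta R_j$ for $j\le M$. In the transient case, this follows from the forward equation and $i_0>M$. Hence $R_j=R_0P_j(0)$ for $j\le M$.

These polynomials have degree at most $M$, so Lagrange interpolation at $\theta_0,\dots,\theta_M$ gives

$$R_j=R_0\sum_{n=0}^M\Lambda_nP_j(\theta_n)\quad(j\le M),\qquad\Lambda_n=\prod_{l\le M,\ l\ne n}\Big(1-\frac{\theta_n}{\theta_l}\Big)^{-1}.$$

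Since $\hat Z_\tau\le M$, we may insert this into (27) and use (26). Multiplying by $(1-u/k)^j$ and summing over all $j$ proves (20) with

$$A_{n,k}(u)=R_0\Lambda_n\,\omega(u),\qquad\omega(v)=W_n(1-v/k).\tag{28}$$

By (25), $\omega$ has sign $(-1)^n$ on $[0,u_0]$. The same is true of $\Lambda_n$, so $A_{n,k}(u)>0$.

*Step 6: the coefficients.* Put $\lambda=\log|1-\theta_n/\Psi_k|$, so that $\lambda(k-)=0$. From (24) and $I'/I=\chi$,

$$\frac{\omega'}{\omega}=\frac{c\theta_n-\Phi-\delta}{(1-v/k)(\Psi_k-\theta_n)},\qquad(\log|I\omega|)'=N_k\lambda',\qquad\lambda'=\frac{\theta_n\Psi_k'}{\Psi_k(\Psi_k-\theta_n)}.\tag{29}$$

By (25), the function $\log|I\omega|-n\lambda$ is smooth across $u_n$. Since $I(u_0)=\omega(k)=1$, integration gives

$$\int_{u_0}^k(n-N_k)\lambda'\,\mathrm dv=\log|\omega(u_0)|-n\lambda(u_0)-\log I(k).$$

Here and in the next formula, $n\lambda(u_0)$ means zero when $n=0$. The definition of $\kappa_n$ gives

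$$\int_{u_0}^k(\kappa_n-n)\lambda'\,\mathrm dv=\sum_{l>n}\int_{u_l}^k\lambda'\,\mathrm dv-\sum_{l<n}\int_{u_0}^{u_l}\lambda'\,\mathrm dv=\log|\Lambda_n|+n\lambda(u_0).$$

Adding these identities yields

$$\Lambda_n\omega(u_0)=I(k)\exp\int_{u_0}^k(\kappa_n-N_k)\lambda'\,\mathrm dv.$$

Together with (28) and the first identity in (29), this proves (21) with $h_k=R_0I(k)$.

It remains to compute $R_0$. In the stationary case, $R_0=\exp(-\int_0^k\chi)$. In the transient case, integrate (18) at $u=k$ against $\delta e^{-\delta t}\mathrm dt$ and substitute $v=v_t(k)$, to get

$$R_0=\delta\int_0^k(1-v/k)^{i_0}\exp\Big(-\int_v^k\chi\Big)\frac{\mathrm dv}{\Psi(v)}.$$

In both cases, (22) follows. □

## Appendix B: Proofs of the propositions

***Proof of Proposition 1***

We let $M\to\infty$ in **Lemma A**.

*Step 1: convergence of the drawdown.* By (2) and (18), the transition laws of $Z/k$ converge to those of $Q$ whenever the starting points converge. The initial laws converge in both cases. By the Markov property, so do the finite-dimensional distributions.

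The means are bounded and converge as well. Hence $Z_t/k$ is uniformly integrable for each $t$, and $\mathbb E|Z_t-Z_s|/k\to\mathbb E|Q_t-Q_s|$. Writing $s_\varepsilon=\varepsilon\lfloor s/\varepsilon\rfloor$, we obtain

$$\lim_{\varepsilon\downarrow0}\lim_{k\to\infty}\mathbb E\int_0^t\frac{|Z_s-Z_{s_\varepsilon}|}{k}\,\mathrm ds=\lim_{\varepsilon\downarrow0}\mathbb E\int_0^t|Q_s-Q_{s_\varepsilon}|\,\mathrm ds=0.$$

So $Z/k$ converges in law to $Q$ in $L^1[0,t]$, jointly with its value at $t$. The functional (5) is Lipschitz on $L^1[0,t]$. In the transient case, conditioning on $T$ now gives

$$(Z_*/k,\,D_*^k)\Rightarrow(Q_*,D_*).\tag{30}$$

In the stationary case, we must also control the remote past. Put $\eta=(m-c)/2$, fix $t_0>0$, and let $Y_i$ be the average of $Z/k$ over $[-it_0,-(i-1)t_0]$. By the maximal ergodic inequality, outside an event of probability at most $\mathbb E|Y_1-m|/\eta$, we have $Y_1+\dots+Y_n\ge n(m-\eta)$ for all $n$. Then

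$$\int_{-t}^0(c-Z_s/k)\,\mathrm ds\le t_0(c-n\eta)\qquad\text{for }nt_0\le t\le(n+1)t_0.$$

Thus only times $t\le(1+c/\eta)t_0$ contribute to $D_*^k$. The same argument applies to $Q$.

As $k\to\infty$, $\mathbb E|Y_1-m|$ tends to $\mathbb E|t_0^{-1}\int_0^{t_0}Q_s\,\mathrm ds-m|$. By ergodicity, this tends to zero as $t_0\to\infty$. Hence (30) holds in the stationary case too.

*Step 2: convergence of the coefficients.* The functions $\Psi_k$ and $N_k$ converge to $\Psi$ and $N$, with their derivatives, locally uniformly on $(0,\infty)$. Since $N-n$ changes sign at $u_n$, we have $u_{n,k}\to u_n$ and $\theta_{n,k}\to\theta_n$. Also $h_k\to h$; in the transient case, this follows from dominated convergence and $(1-v/k)^{i_0}\le e^{-xv}$.

Fix $n$, $u<u_0$ and $U>u_{n+1}$. The first integrand in (21) is uniformly bounded for large $k$. This is clear for $n\ge1$, and for $n=0$ the integrand lies in $[0,m/(1-v/k)]$.

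The second integrand is uniformly bounded on $[u_{0,k},U]$. Indeed, $\Psi_k'\ge\beta$, so near $u_{n,k}$,

$$\left|\frac{\kappa_{n,k}-N_k}{\Psi_k-\theta_{n,k}}\right|\le\frac1\beta\sup_{[u_0/2,\,U]}|N_k'|.$$

Both integrands converge almost everywhere. On $[U,k)$ we have $|\kappa_{n,k}-N_k|\le1$, so the remaining integral is at most

$$-\log\big(1-\theta_{n,k}/\Psi_k(U)\big)$$

in absolute value. Letting first $k$ and then $U$ tend to infinity gives $A_{n,k}(u)\to A_n(u)$.

*Step 3: convergence of the series.* The coefficients are positive, and (20) at $y=0$ shows that their sum is at most one. Hence

$$\sum_{n\ge n_1}A_{n,k}(u)e^{-\theta_{n,k}y}\le e^{-\theta_{n_1,k}y}.$$

Since $\theta_n\to\infty$, the right side of (20) converges to that of (9) for every $y>0$.

Also, $(1-u/k)^j-e^{-uj/k}\to0$ uniformly in $j$. By (30), the left sides converge whenever $\mathbb P(D_*=y)=0$. Monotone convergence from the right extends (9) to every $y\ge0$.

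Finally, when $\delta=0$, on $(0,u_0)$ we have $\kappa_n=0$ and

$$\frac{c\theta_n-\Phi}{\theta_n-\Psi}-\chi=-N\frac{\theta_n\Psi'}{\Psi(\Psi-\theta_n)}.$$

This gives (11). □

***Proof of Proposition 2***

(i) The bounds follow from (11), since $A_n>0$, $\sum_nA_n\le1$ and $\theta_0=\Psi(u_0)\ge\beta u_0$. By (3), $\chi(u)=\mathbb E[Q_0e^{-uQ_0}]/\mathbb E[e^{-uQ_0}]$. The description of $u_0$ follows from $\chi(u_0)=c$.

(ii) For the inflow (4),

$$\frac{\Psi(u)}u=\beta+\int_0^\infty(1-e^{-uz})\,\nu((z,\infty))\,\mathrm dz.$$

The density of $\nu$ is proportional to $z^{-1-\alpha}e^{-bz}$, so its tail is completely monotone. Thus $\Psi(u)/u$ is a complete Bernstein function. If $F\not\equiv0$ is a complete Bernstein function, so is $u/F(u)$ [16, Proposition 7.1]. Therefore

$$\tilde\Psi(u)=\beta u,\qquad\tilde\Phi(u)=\beta\rho\underline Q\,\frac{u^2}{\Psi(u)}$$

are mechanisms of the form (1). For the related question of self-decomposability of CBI limit laws, see [17].

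These mechanisms have the same $\beta$ and the same ratio $\Phi/\Psi$ as (4). They therefore give the same stationary law, autocorrelation and $u_0$. The two leading rates are

$$\tilde\theta_0=\beta u_0,\qquad\theta_0=\frac{\Phi(u_0)}c=\frac mc\,\beta u_0.$$

By (12), $y_\varepsilon\sim\theta_0^{-1}\log(1/\varepsilon)$, and likewise for $\tilde y_\varepsilon$. This proves (ii).

(iii) By (11),

$$-\frac{\log A_0}{\theta_0}=\int_0^{u_1}\frac{\chi(u_0)-\chi(v)}{\Psi(v)-\Psi(u_0)}\,\mathrm dv+\int_{u_1}^\infty\{N\}\frac{\Psi'}{\Psi(\Psi-\theta_0)}\,\mathrm dv.$$

As $c\uparrow m$, $u_0$ tends to zero and $u_1$ decreases to a positive limit.

The quantity $-\chi'(v)$ is the variance of the stationary law tilted by $e^{-vQ_0}$. It is bounded on bounded intervals, and $\Psi'\ge\beta$, so the first integrand is uniformly bounded. The second is eventually at most $2\Psi'/\Psi^2$.

Dominated convergence gives $A_0=1-L\theta_0+o(\theta_0)$. By (12), $0\le\mathbb E[D_*]-A_0/\theta_0\le(1-A_0)/\theta_1$, and (13) follows. □

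***Proof of Proposition 3***

Identities for time derivatives below hold almost everywhere. Let $D$ be the stationary drawdown, so that

$$D'=c-Q+r,\qquad r=(Q-c)\mathbf 1_{\{D=0\}}\ge0.$$

For $u>0$, the process

$$e^{-uQ_t}-\int_0^t(Q_s\Psi(u)-\Phi(u))e^{-uQ_s}\,\mathrm ds$$

is a martingale, bounded on bounded time intervals. Let $Y$ be adapted and absolutely continuous, and put $\theta=\Psi(u)$ and $F=e^{\theta Y-u(Q-c)}$. By the product rule,

$$F_t-F_0-\int_0^tF_s\big[\theta(Y_s'-c+Q_s)+c\theta-\Phi(u)\big]\,\mathrm ds\tag{31}$$

is a local martingale. It is a martingale if $Y$ is bounded.

*Step 1: identification of $B$.* Take $Y=D$ and $0<u<u_0$. On $[0,1]$, the process (31) is bounded by a constant times $e^{\theta D_0}$, which is integrable by (12). It is therefore a martingale. Stationarity and (9) give

$$\theta\,\mathbb E\big[r_0e^{-u(Q_0-c)}\big]=(\Phi(u)-c\theta)\,e^{cu}\Big(\mathbb E[e^{-uQ_0}]+\sum_{n\ge0}A_n(u)\frac{\theta}{\theta_n-\theta}\Big).$$

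Let $u\uparrow u_0$. Since $\Phi(u)-c\theta\to0$ and $\sum_nA_n(u)\le1$, only the term $n=0$ survives. Thus

$$\mathbb E\big[r_0e^{-u_0(Q_0-c)}\big]=\Big(c-\frac{\Phi'(u_0)}{\Psi'(u_0)}\Big)e^{cu_0}A_0(u_0-)=B.\tag{32}$$

The convex function $c\Psi-\Phi$ is negative on $(0,u_0)$ and vanishes at $u_0$. Its derivative at $u_0$ is therefore positive, so $B>0$.

From now on, take $u=u_0$, so that $c\theta-\Phi(u)=0$ in (31). If $0\le Y\le\bar V$, then

$$0\le F\le\bar F:=e^{\theta_0\bar V+u_0(c-\underline Q)}.$$

*Step 2: the lower bound.* For an admissible $q$, take $Y=\min(\bar V-V,D)$. On $\{D=0\}$ we have $Y=Y'=0$. On $\{D>0\}$, the derivative $Y'$ equals $q-Q$ or $c-Q$. Hence

$$Y'-c+Q\ge r-(c-q)^+,\qquad Fr=re^{-u_0(Q-c)}.$$

By (31) and (32),

$$\bar F\ge\theta_0\Big(Bt-\bar F\,\mathbb E\int_0^t(c-q_s)^+\,\mathrm ds\Big).$$

Dividing by $t$ and letting $t\to\infty$ gives $\ell^*\ge B/\bar F$.

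*Step 3: the upper bound.* Let $Y$ be the two-sided reflection of $\int_0^t(c-Q_s)\,\mathrm ds$ in $[0,\bar V]$, with $Y_0=0$. Then $Y'=c-Q+\bar r-l$, where

$$\bar r=(Q-c)^+\mathbf 1_{\{Y=0\}},\qquad l=(c-Q)^+\mathbf 1_{\{Y=\bar V\}}.$$

The release $q=c+\bar r-l$ is admissible, with $V=\bar V-Y$ and shortfall $l$.

On $\{Y>D\}$ we have $(Y-D)'\le0$. Hence $Y\le D$ and $\bar r\ge r$. It follows that

$$\int_0^t(\bar r-r)\,\mathrm ds\le D_0+\int_0^tl\,\mathrm ds.$$

Moreover, $F\bar r\le re^{-u_0(Q-c)}+\bar r-r$ and $Fl\ge e^{\theta_0\bar V}l$. Inserting these bounds into (31) gives

$$-\bar F\le\theta_0\Big(Bt+\mathbb E[D_0]-\big(e^{\theta_0\bar V}-1\big)\,\mathbb E\int_0^tl\,\mathrm ds\Big).$$

Dividing by $t$ and letting $t\to\infty$ proves the upper bound. □
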